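# A Short Proof of the Asymptotic Optimality of Debt-Weighted Advertisement Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Rong, Zhang, and Zheng (2025) introduced the debt-weighted offer-set (DWO) policy for allocating ads under customer choice, budgets, click-through requirements, and a concave fairness objective. Their main theorem states that the policy attains a deterministic upper bound as the problem scale $\gamma$ grows, with an optimality gap of order $\gamma^{-1/2}$. We give a short proof of these guarantees. Like the original proof, ours requires that an ad be displayed only when it is owed clicks, which holds whenever ads are substitutes. This property keeps every budget from running out until a constant number of periods before the end, on every sample path. One second-moment recursion and Jensen's inequality then complete the argument. The original theorem also asserts that the optimal value converges to the upper bound. We show that this clause can fail if the click-through requirements are enforced exactly. We prove it when they are enforced asymptotically, and for exact requirements under either of two slack conditions, the second along integer scales.

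*Key words:* Online Advertising, Assortment Optimization, Debt-Weighted Policy, Budget Pacing, Asymptotic Optimality

## 1. Introduction

An e-commerce platform shows a few sponsored products to each visitor and charges the advertisers per click. It must respect their budgets, deliver the clicks it has promised, and distribute those clicks fairly across customer groups. The platform controls only the display, and the customers decide what to click.

Li et al. (2025) propose a two-stage solution. A convex program first sets a click-through target for every pair of ad and customer type. The *debt-weighted offer-set* (DWO) policy then favors the pairs that have fallen behind their targets. Their main result (Theorem 3) is that this policy is asymptotically optimal, with a square-root optimality gap. It rests on their Theorem 2, which says that the click-through rates converge to the targets almost surely. Our numbering of their results, and our comments on their proofs, refer to the manuscript dated August 27, 2023.

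Their proof uses two auxiliary systems. A copy of the problem without budgets serves to analyze the debts. A fluid program and its static policy link the convex program to the original problem. We ask the following question:

> *Can the guarantees of the DWO policy be read directly from its debt recursion, with the budgets left in place?*

### 1.1. Main Contributions

**Budgets handled by induction.** Suppose that an ad is shown only when its debt is positive. It can then never get more than one click ahead of its target for any customer type. The targets respect the budgets, so no budget can run out before the last $L$ periods, where $L$ does not depend on the scale. This step involves no probability.

**One estimate for the policy.** The same property lets us work with the signed debt vector instead of its positive part. Expanding its squared norm bounds shortfall and overshoot together. The limit and the rate both follow from this bound.

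**A direct upper bound.** The mean click-through vector of any feasible policy is itself a feasible target. Jensen's inequality therefore gives the upper bound, with no fluid program and no duality.

**Two necessary qualifications.** Li et al. (2025) infer from their tie-breaking rule that ads without debt are not displayed. We state this property as an assumption, because the inference and the theorem both fail for some choice models (Example 1). Their theorem also asserts that the optimum with exact click-through requirements converges to the upper bound, which is false in general (Example 2). We prove that clause for asymptotically feasible policies, the class to which their argument applies. We also prove it for exact requirements under either of two slack conditions. The second covers, along integer scales, every feasible instance with multinomial logit (MNL) choices.

Section 2 discusses earlier work. Sections 3 and 4 set up the model and the target problem, Section 5 states the guarantees, and Section 6 concludes. Appendix A contains the short proof, and Appendix B treats exact requirements. Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, and $\boldsymbol x^+$ is the entrywise positive part.

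## 2. Literature Review

We draw on three lines of work: (a) debt-based policies, (b) deterministic pacing, and (c) deterministic benchmarks for online allocation. The closest work is Li et al. (2025) itself, and we know of no other proof of its main theorem.

The squared-distance argument for debt-based policies is due to Blackwell (1956). Walton and Xu (2021) explain its relation to max-weight scheduling. Hou and Kumar (2009) use Blackwell's theorem to show that debt-type wireless schedulers converge to a single throughput vector. Zhong et al. (2017) and Jiang et al. (2023) develop debt-based policies for pooled resources. Neely (2010) obtains almost sure convergence from quadratic drift and a fourth-moment condition. Li et al. (2025) apply the squared-distance argument to the positive part of the debt in a system without budgets. Our recursion is a signed version of theirs, and the technique is not new.

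Keeping each participant within a bounded distance of its quota is a familiar idea from the chairman assignment problem (Tijdeman 1980) and deficit round robin (Shreedhar and Varghese 1995). Balseiro et al. (2023) analyze dual mirror descent by showing that resources cannot run out much before the end of the horizon. Li et al. (2025, inequality (61)) note that the *final* overshoot of DWO is at most one click, and use this to bound the fairness term. Our observation is that the same bound, applied at intermediate times, also takes care of the budgets.

Bounding a dynamic policy by taking expectations is standard in revenue management (Gallego and van Ryzin 1994, Liu and van Ryzin 2008). Li et al. (2025) do so for their fluid program, whereas we do so for the target problem directly. General algorithms for optimizing a function of an average outcome under constraints are given by Agrawal and Devanur (2015) for stochastic inputs and by AmaniHamedani and Walton (2026) for adversarial ones. The latter also benchmark against asymptotically feasible strategies. Those results concern other policies, and we do not use them.

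## 3. Model

### 3.1. Model Setup

**Customers and offer-sets.** The model is that of Li et al. (2025). There are $n$ ads, indexed by $i$, and $m$ customer types, indexed by $j$. Customer $t$ has type $j$ with probability $p^j$, independently of the history $\mathcal H_{t-1}$. The platform sees the type and displays a set from a nonempty family $\mathfrak S^j$. A policy may use the history and may randomize.

**Assumption 1.** *Each family $\mathfrak S^j$ is closed under taking subsets.*

**Click-throughs.** Let $y_i^j(t)\in\{0,1\}$ indicate that customer $t$ has type $j$ and clicks ad $i$. Given the type $j$ and the displayed set $S$, the clicks have a fixed distribution, independent of the history. Ad $i$ is clicked with probability $\phi_i^j(S)$, and only displayed ads can be clicked. Write $\boldsymbol Y(t)=\sum_{\tau\le t}\boldsymbol y(\tau)$.

**Budgets and requirements.** Over a base horizon of $T$ customers, ad $i$ has budget $B_i>0$ and pays $b_i>0$ per click. It can thus afford $\rho_i:=B_i/(b_iT)$ clicks per period. For each set of types $\mathcal C$ in a given family $\mathfrak K_i$, it requires $\eta_i^{\mathcal C}$ expected clicks from those types.

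**Value and fairness.** For per-click values $\boldsymbol r\ge\boldsymbol 0$, a weight $\lambda\ge0$, and a fairness metric $F$, a vector $\boldsymbol x$ of click-through rates has value

$$\mathcal V_{\mathsf{CT}}(\boldsymbol x):=\langle\boldsymbol r,\boldsymbol x\rangle+\lambda F(\boldsymbol x).$$

**Assumption 2.** *The function $F:\mathbb R^{nm}\to\mathbb R$ is concave.*

A finite concave function on $\mathbb R^{nm}$ is Lipschitz on every compact set (Rockafellar 1970, Theorem 10.4). Let $\ell>0$ be a Lipschitz constant of $\mathcal V_{\mathsf{CT}}$ on $[0,1]^{nm}$.

### 3.2. Stochastic Program Formulation

At scale $\gamma$, the horizon, budgets, and requirements are all multiplied by $\gamma$. The scale may be any positive number for which $T_\gamma:=\gamma T$ is an integer. With $\bar{\boldsymbol y}:=\boldsymbol Y(T_\gamma)/T_\gamma$, the problem $\mathcal{OP}(\gamma)$ is

$$
\begin{aligned}
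\mathcal V^*(\gamma):=\sup_\pi\quad&\mathcal V(\pi|\gamma):=\mathbb E\,\mathcal V_{\mathsf{CT}}(\bar{\boldsymbol y})\\
\text{s.t.}\quad&\sum_j\bar y_i^j\le\rho_i\ \text{ almost surely},&&\text{for all }i,\\
&\mathbb E\sum_{j\in\mathcal C}\bar y_i^j\ge\eta_i^{\mathcal C}/T,&&\text{for all }i\text{ and }\mathcal C\in\mathfrak K_i.
\end{aligned}
$$

If no policy is feasible, we set $\mathcal V^*(\gamma)=-\infty$.

A family of policies $(\pi_\gamma)$ is *asymptotically feasible* if each member meets the budget constraints and the violation of the last set of constraints tends to zero. Let $\mathcal V^*_\infty$ be the supremum of $\limsup_{\gamma\to\infty}\mathcal V(\pi_\gamma|\gamma)$ over such families.

## 4. Click-Through Targets and the Upper Bound

For weights $\boldsymbol\theta\in\mathbb R_+^{nm}$, the largest expected weighted number of clicks in one period is

$$g(\boldsymbol\theta):=\sum_jp^j\max_{S\in\mathfrak S^j}\sum_{i\in S}\theta_i^j\phi_i^j(S).\tag{1}$$

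The optimal target problem $(\mathcal{OTP})$ of Li et al. (2025) maximizes $\mathcal V_{\mathsf{CT}}$ over the set $\mathcal A$ of vectors $\boldsymbol\alpha\ge\boldsymbol0$ that satisfy

$$
\langle\boldsymbol\theta,\boldsymbol\alpha\rangle\le g(\boldsymbol\theta),\qquad
\sum_j\alpha_i^j\le\rho_i,\qquad
\sum_{j\in\mathcal C}\alpha_i^j\ge\eta_i^{\mathcal C}/T
\tag{2}
$$

for all $\boldsymbol\theta\ge\boldsymbol0$, all $i$, and all $\mathcal C\in\mathfrak K_i$. The first condition is their constraint $h(\boldsymbol\alpha)\ge0$ written out.

The set $\mathcal A$ is closed and convex. Taking $\boldsymbol\theta$ to be a coordinate vector shows that $\mathcal A\subseteq[0,1]^{nm}$. As in the original paper, we assume throughout that $\mathcal A$ is nonempty. Let $\boldsymbol\alpha^*$ be a maximizer and $\mathcal V^*_{\mathsf{CT}}$ its value.

**Proposition 1.** *Under Assumption 2, $\mathcal V^*(\gamma)\le\mathcal V^*_{\mathsf{CT}}$ for every $\gamma$, and $\mathcal V^*_\infty\le\mathcal V^*_{\mathsf{CT}}$.*

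## 5. Analysis of the Allocation Algorithm

### 5.1. The Debt-Weighted Policy

Given a target $\boldsymbol\alpha$, the *debt* after $t$ customers is

$$\boldsymbol d(t):=t\boldsymbol\alpha-\boldsymbol Y(t).$$

**Algorithm 1** (the policy $\pi_{\mathsf{DWO}}(\boldsymbol\alpha)$ of Li et al. 2025). For $t=1,\dots,T_\gamma$:

1. Call ad $i$ *available* if it can pay for another click, that is, if $\sum_jY_i^j(t-1)\le\rho_iT_\gamma-1$.
2. Set $\boldsymbol\theta=\boldsymbol d(t-1)^+$ and observe the customer's type $j$.
3. Among the sets $S\in\mathfrak S^j$ of available ads, display one that maximizes $\sum_{i\in S}\theta_i^j\phi_i^j(S)$. Break ties in favor of the smallest cardinality.

The original algorithm withdraws an ad once its spending reaches or exceeds its budget. This agrees with Step 1 when $\gamma B_i/b_i$ is an integer, and otherwise it can overspend by part of a click. It never withdraws an ad sooner than Step 1 does, so Lemma 1, Theorem 1, and Theorem 2(a) below hold for it with the same proofs.

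**Assumption 3.** *For every $\boldsymbol\theta\ge\boldsymbol0$ and every $j$, a maximizing set of smallest cardinality in (1) contains only ads with $\theta_i^j>0$.*

Li et al. (2025) assert this property for the debt weights just after their Algorithm 1, and use it in proving both their Theorems 2 and 3. It follows from Assumption 1 and the usual substitutability condition that deleting an ad never lowers the click probability of another (see Golrezaei et al. 2014). Indeed, deleting a zero-weight ad then gives a smaller set that is at least as good. In particular, it holds for the MNL, independent, and generalized attraction models.

### 5.2. Asymptotic Analysis

Define

$$L:=\left\lceil\frac{m+1}{\min_i\rho_i}\right\rceil,\qquad
\varepsilon_\gamma:=(1+L)\sqrt{\frac{nm}{\gamma T}}.$$

Neither quantity depends on the target. We first show that the budgets cannot affect the policy until the last $L$ periods.

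**Lemma 1.** *Let Assumptions 1 and 3 hold and let $\boldsymbol\alpha\in\mathcal A$. On every sample path of $\pi_{\mathsf{DWO}}(\boldsymbol\alpha)$ and for every $0\le t\le T_\gamma-L$, all entries of $\boldsymbol d(t)$ are at least $-1$, and every ad is available for customer $t+1$.*

The next result contains Theorem 2 of Li et al. (2025) and adds a finite-horizon bound.

**Theorem 1.** *Let Assumptions 1 and 3 hold and let $\boldsymbol\alpha\in\mathcal A$. Under $\pi_{\mathsf{DWO}}(\boldsymbol\alpha)$:*

*(a) $\mathbb E\|\bar{\boldsymbol y}-\boldsymbol\alpha\|\le\varepsilon_\gamma$ for every $\gamma$.*

*(b) $\bar{\boldsymbol y}\to\boldsymbol\alpha$ almost surely as $\gamma\to\infty$, whatever the joint law of the systems at different scales.*

Only part (a) is needed for the main theorem.

**Theorem 2.** *Let Assumptions 1–3 hold, and put $C_0:=\ell(1+L)\sqrt{nm/T}$.*

*(a) For every $\gamma$,*

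$$\mathcal V^*(\gamma)\le\mathcal V^*_{\mathsf{CT}}
\qquad\text{and}\qquad
\big|\mathcal V^*_{\mathsf{CT}}-\mathcal V(\pi_{\mathsf{DWO}}(\boldsymbol\alpha^*)|\gamma)\big|\le\frac{C_0}{\sqrt\gamma}.$$

*In particular, $\mathcal V^*(\gamma)-\mathcal V(\pi_{\mathsf{DWO}}(\boldsymbol\alpha^*)|\gamma)\le C_0/\sqrt\gamma$.*

*(b) The policy $\pi_{\mathsf{DWO}}(\boldsymbol\alpha^*)$ is asymptotically feasible and asymptotically optimal:*

$$\lim_{\gamma\to\infty}\mathcal V(\pi_{\mathsf{DWO}}(\boldsymbol\alpha^*)|\gamma)=\mathcal V^*_\infty=\mathcal V^*_{\mathsf{CT}}.$$

*(c) In addition, $\mathcal V^*(\gamma)\to\mathcal V^*_{\mathsf{CT}}$ in each of the following cases:*

- *(i) There are no click-through requirements, or some target in $\mathcal A$ meets all of them strictly.*
- *(ii) The scale runs through the integers, and $\mathcal{OP}(1)$ has a feasible policy under which every ad's expected spending is strictly below its budget.*

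Part (a) gives inequalities (15) and (16) of the original Theorem 3. It also gives the convergence of the DWO value to $\mathcal V^*_{\mathsf{CT}}$ in their equation (14).

The remaining claim in (14) is that $\mathcal V^*(\gamma)$ has the same limit. The original proof obtains it by bounding $\mathcal V^*(\gamma)$ below by the values of policies that are shown only to be asymptotically feasible (their (48) and (55)). Part (b) is the statement for that class of policies, and part (c) is the literal statement.

The strictness in (c)(ii) is automatic if every offer-set has a positive probability of receiving no click, as under MNL. A feasible policy then never overspends, and with positive probability it spends nothing. For such models, (c)(ii) asks only that the base problem be feasible.

### 5.3. Discussions

**Comparison with the original proof.** Table 1 shows what replaces each part of the original argument.

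| Task | Li et al. (2025) | This paper |
|---|---|---|
| Budgets | Auxiliary system without budgets, stock-out analysis, and coupling | The deterministic inequality (4) |
| Shortfall and overshoot | Drift of $\|\boldsymbol d^+\|^2$, then a separate argument by contradiction | Drift of $\|\boldsymbol d\|^2$ |
| Upper bound | Duality characterization, fluid program, and limits of a static policy | Jensen's inequality at $\mathbb E\bar{\boldsymbol y}$ |
| Limit and rate | Almost sure convergence for the limit, then separate efficiency and fairness estimates | The Lipschitz estimate (8) |

**Table 1.** The two proofs compared.

Lemma 1 also supplies a missing step. The original rate estimates (59) and (60) apply a moment bound to the budgeted system, although that bound was derived without budgets.

**Necessity of the qualifications.** Both examples below have one customer type, unit bids, and $\lambda=0$, and they allow every offer-set. We take $\gamma$ to be an integer.

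**Example 1 (Assumption 3 cannot be dropped).** There are two ads and no requirements. An ad shown alone is never clicked. If both are shown, the customer clicks one of them uniformly at random. Let $T=4$, $(B_1,B_2)=(4,1)$, and $\boldsymbol r=(1,0)$.

Here $g(\boldsymbol\theta)=(\theta_1+\theta_2)/2$, so $(1/2,0)\in\mathcal A$ and $\mathcal V^*_{\mathsf{CT}}=1/2$. Yet every policy that respects the budgets, including DWO, has value $\mathbb E\bar y_1=\mathbb E\bar y_2\le1/4$.

**Example 2 (feasibility alone does not give part (c)).** There are three ads. An ad shown alone is always clicked. If several are shown, each is clicked independently with probability $1/2$. These ads are substitutes, so Assumption 3 holds. Let $T=2$, $B_1=B_2=B_3=1$, and $\boldsymbol r=(0,0,1)$. Ads 1 and 2 each require one expected click. Showing all three ads gives the target $(1/2,1/2,1/2)\in\mathcal A$, and $\mathcal V^*_{\mathsf{CT}}=1/2$.

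Alternating between $\{1\}$ and $\{2\}$ is feasible for $\mathcal{OP}(\gamma)$. Under any feasible policy, ads 1 and 2 together receive at most $2\gamma$ clicks almost surely and at least $2\gamma$ in expectation. They therefore receive exactly $2\gamma$ clicks almost surely.

Suppose that such a policy can show a set other than $\{1\}$ or $\{2\}$, and consider the first period in which this has positive probability. With positive probability, ads 1 and 2 get no click in that period and at most one click between them in each other period. Their total is then below $2\gamma$, a contradiction. Hence ad 3 is never shown, and $\mathcal V^*(\gamma)=0$ for every integer $\gamma$.

## 6. Conclusion

When ads are displayed only while they are owed clicks, the DWO policy cannot exhaust a budget until a constant number of periods before the end. Its square-root guarantee then follows from one recursion and Jensen's inequality. The same observation gives a sample-path explanation for the late budget depletion that Li et al. (2025) report in their experiments. Convergence of the optimum under exact click-through requirements is a separate matter and needs an additional condition.

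# Appendices

## A. Proofs of the Main Statements

### Proof of Proposition 1

Take any policy and let $\boldsymbol\mu:=\mathbb E\bar{\boldsymbol y}$. For $\boldsymbol\theta\ge\boldsymbol0$, conditioning on the type and the displayed set gives $\mathbb E\langle\boldsymbol\theta,\boldsymbol y(t)\rangle\le g(\boldsymbol\theta)$ in every period. Hence $\boldsymbol\mu$ satisfies the first condition in (2). By Jensen's inequality,

$$\mathcal V(\pi|\gamma)\le\mathcal V_{\mathsf{CT}}(\boldsymbol\mu).\tag{3}$$

If the policy is feasible, then $\boldsymbol\mu$ also satisfies the other two conditions in (2). Thus $\boldsymbol\mu\in\mathcal A$, and the right side of (3) is at most $\mathcal V^*_{\mathsf{CT}}$.

For an asymptotically feasible family, the vectors $\boldsymbol\mu$ are bounded and all their limit points lie in $\mathcal A$. The second claim follows from (3) and the continuity of $\mathcal V_{\mathsf{CT}}$. $\square$

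### Proof of Lemma 1

If $t\le T_\gamma-L$ and all entries of $\boldsymbol d(t)$ are at least $-1$, then

$$\sum_jY_i^j(t)=\sum_j\big(t\alpha_i^j-d_i^j(t)\big)\le\rho_it+m\le\rho_iT_\gamma-1.\tag{4}$$

So every ad is available for customer $t+1$, and by Assumption 3 only pairs with positive debt can receive a click. A positive debt falls by at most one, and the other debts do not fall. Hence all entries of $\boldsymbol d(t+1)$ are at least $-1$. Since $\boldsymbol d(0)=\boldsymbol0$, the lemma follows by induction. $\square$

### Proof of Theorem 1(a)

Let $s:=\max\{T_\gamma-L,0\}$. Fix $1\le t\le s$, and write $\boldsymbol d:=\boldsymbol d(t-1)$ and $\boldsymbol z:=\mathbb E[\boldsymbol y(t)\mid\mathcal H_{t-1}]$. By Lemma 1 every ad is available, so

$$\langle\boldsymbol d,\boldsymbol\alpha\rangle\le\langle\boldsymbol d^+,\boldsymbol\alpha\rangle\le g(\boldsymbol d^+)=\langle\boldsymbol d^+,\boldsymbol z\rangle=\langle\boldsymbol d,\boldsymbol z\rangle.\tag{5}$$

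The four steps use, in order, $\boldsymbol\alpha\ge\boldsymbol0$, condition (2), Step 3 of the algorithm, and Assumption 3.

We have $\boldsymbol d(t)=\boldsymbol d+\boldsymbol\alpha-\boldsymbol y(t)$ and $\|\boldsymbol\alpha-\boldsymbol y(t)\|^2\le nm$. Therefore

$$\mathbb E\big[\|\boldsymbol d(t)\|^2\mid\mathcal H_{t-1}\big]\le\|\boldsymbol d\|^2+2\langle\boldsymbol d,\boldsymbol\alpha-\boldsymbol z\rangle+nm\le\|\boldsymbol d\|^2+nm.\tag{6}$$

It follows that $\mathbb E\|\boldsymbol d(t)\|^2\le nmt$ for $t\le s$, and so $\mathbb E\|\boldsymbol d(s)\|\le\sqrt{nmT_\gamma}$. At most $L$ periods remain, and each moves the debt by at most $\sqrt{nm}$. Thus

$$T_\gamma\|\bar{\boldsymbol y}-\boldsymbol\alpha\|=\|\boldsymbol d(T_\gamma)\|\le\|\boldsymbol d(s)\|+L\sqrt{nm}.\tag{7}$$

Take expectations, divide by $T_\gamma$, and use $T_\gamma\ge\sqrt{T_\gamma}$. $\square$

### Proof of Theorem 2(a) and (b)

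For every $\boldsymbol\alpha\in\mathcal A$, Theorem 1(a) gives

$$\big|\mathcal V(\pi_{\mathsf{DWO}}(\boldsymbol\alpha)|\gamma)-\mathcal V_{\mathsf{CT}}(\boldsymbol\alpha)\big|\le\ell\,\mathbb E\|\bar{\boldsymbol y}-\boldsymbol\alpha\|\le\ell\varepsilon_\gamma=\frac{C_0}{\sqrt\gamma}.\tag{8}$$

Taking $\boldsymbol\alpha=\boldsymbol\alpha^*$ and using Proposition 1 proves (a).

The policy meets the budgets by Step 1, and $\mathbb E\bar{\boldsymbol y}\to\boldsymbol\alpha^*\in\mathcal A$. It is therefore asymptotically feasible, and (8) gives $\mathcal V^*_\infty\ge\mathcal V^*_{\mathsf{CT}}$. Proposition 1 gives the reverse inequality, which proves (b). $\square$

### Proof of Theorem 1(b)

Put $q:=nm$ and $X_t:=\|\boldsymbol d(t)\|^2$. For $1\le t\le s$, let $\Delta_t:=X_t-X_{t-1}$. By (6), $\mathbb E[\Delta_t\mid\mathcal H_{t-1}]\le q$. Also $|\Delta_t|\le2\sqrt{qX_{t-1}}+q$, so $\Delta_t^2\le8qX_{t-1}+2q^2$. Hence

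$$\mathbb EX_t^2-\mathbb EX_{t-1}^2=2\,\mathbb E[X_{t-1}\Delta_t]+\mathbb E\Delta_t^2\le10q\,\mathbb EX_{t-1}+2q^2\le10q^2(t-1)+2q^2.$$

Summing gives $\mathbb E\|\boldsymbol d(s)\|^4\le5q^2T_\gamma^2$. By (7), $\mathbb E\|\bar{\boldsymbol y}-\boldsymbol\alpha\|^4=O(T_\gamma^{-2})$, which is summable over $T_\gamma=1,2,\dots$. The sum of $\|\bar{\boldsymbol y}-\boldsymbol\alpha\|^4$ over all scales is therefore finite almost surely, and its terms tend to zero. $\square$

## B. Exact Click-Through Requirements

By Proposition 1, it suffices in each case to construct feasible policies whose values approach $\mathcal V^*_{\mathsf{CT}}$.

### Proof of Theorem 2(c)(i)

If there are no requirements, $\pi_{\mathsf{DWO}}(\boldsymbol\alpha^*)$ is feasible and (8) applies.

Otherwise, let $\boldsymbol\alpha^\circ\in\mathcal A$ satisfy every requirement in (2) with slack at least $\sigma>0$. For large $\gamma$, the number $\delta:=\sqrt m\,\varepsilon_\gamma/\sigma$ is at most one. The target

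$$\boldsymbol\alpha_\gamma:=(1-\delta)\boldsymbol\alpha^*+\delta\boldsymbol\alpha^\circ\in\mathcal A$$

then has slack at least $\sqrt m\,\varepsilon_\gamma$ in every requirement. By Theorem 1(a) and the Cauchy–Schwarz inequality, $\mathbb E\sum_{j\in\mathcal C}\bar y_i^j$ under $\pi_{\mathsf{DWO}}(\boldsymbol\alpha_\gamma)$ is within $\sqrt m\,\varepsilon_\gamma$ of its target. This policy is therefore feasible. Since $\boldsymbol\alpha_\gamma\to\boldsymbol\alpha^*$, its value tends to $\mathcal V^*_{\mathsf{CT}}$ by (8). $\square$

### Proof of Theorem 2(c)(ii)

Let $\pi^\circ$ be the given policy for $\mathcal{OP}(1)$, and let $\boldsymbol\mu$ be its mean click-through vector. Then $\boldsymbol\mu\in\mathcal A$ and $\sum_j\mu_i^j<\rho_i$ for all $i$.

*Step 1: a static policy with mean $\boldsymbol\alpha^*$.* A static policy draws the offer-set from a distribution that depends only on the current type. The one-period mean click vectors of such policies form a polytope $P$. For any $\boldsymbol d\in\mathbb R^{nm}$, displaying a smallest maximizer in (1) with weights $\boldsymbol d^+$ gives a point $\boldsymbol z\in P$. The chain (5) shows that $\langle\boldsymbol d,\boldsymbol\alpha^*\rangle\le\langle\boldsymbol d,\boldsymbol z\rangle$. No hyperplane can thus strictly separate $\boldsymbol\alpha^*$ from $P$, so some static policy $\pi^{\mathsf s}$ has mean $\boldsymbol\alpha^*$.

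*Step 2: a feasible policy.* Fix $\delta\in(0,1)$ and divide the horizon into $\gamma$ blocks of $T$ periods. Define the *reserve* of ad $i$ after $k$ blocks as

$$k\rho_iT-\sum_jY_i^j(kT).$$

Run a fresh copy of $\pi^\circ$ in each of the first $\lceil\delta\gamma\rceil$ blocks. In each later block, run $\pi^{\mathsf s}$ if every reserve is at least $T$, and a fresh copy of $\pi^\circ$ otherwise.

Almost surely, a block of $\pi^\circ$ lowers no reserve. A block of $\pi^{\mathsf s}$ lowers each reserve by at most $T$. The reserves therefore stay nonnegative, and the budgets hold. Given the past, each block has mean clicks $T\boldsymbol\mu$ or $T\boldsymbol\alpha^*$. Both meet the base requirements, so the policy is feasible for $\mathcal{OP}(\gamma)$.

*Step 3: its value.* Compare this policy with the one that always runs $\pi^{\mathsf s}$ after the initial blocks. The two agree until a later block starts with some reserve below $T$.

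By the law of large numbers, the reserve of ad $i$ after the initial blocks, divided by $\gamma$, converges in probability to $\delta T(\rho_i-\sum_j\mu_i^j)>0$. Under the comparison policy, the later increments of this reserve are independent, with nonnegative mean and variance at most $T^2$. For any fixed $c>0$, Kolmogorov's maximal inequality bounds by $T^2/(c^2\gamma)$ the probability that one of their partial sums falls below $-c\gamma$. Hence the two policies agree throughout with probability tending to one.

Another application of the law of large numbers gives $\bar{\boldsymbol y}\to\delta\boldsymbol\mu+(1-\delta)\boldsymbol\alpha^*$ in probability. Since $\mathcal V_{\mathsf{CT}}$ is bounded and continuous on $[0,1]^{nm}$,

$$\liminf_{\gamma\to\infty}\mathcal V^*(\gamma)\ge\mathcal V_{\mathsf{CT}}\big(\delta\boldsymbol\mu+(1-\delta)\boldsymbol\alpha^*\big)$$

along the integers. Letting $\delta\downarrow0$ completes the proof. $\square$
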